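# Exact Limits of Set-based State Certification from Noisy Closed-Loop Data

Claude

*Autonomous unpublished manuscript*

## Abstract

State sets for unknown dynamics can be learned from noisy input-output trajectories and certified by a bound on the probability that the state ever leaves them. We ask how small this bound can be when the recorded outputs also drive the controller. Even with a known noise law, an invertible sensor and unlimited data, the violation probability is in general determined only up to an interval. We characterize this interval exactly for invertible controllers, and for saturated or quantized linear feedback under Gaussian noise. Its upper end is the best asymptotically achievable certificate, and it lies within a sharp factor of two of an explicit product formula. In the Gaussian case, the interval is a point for every plant if and only if the sensors and the feedback gain satisfy a rank condition, which requires one spare output per analog input. For an integrator over a horizon $T$, certifiable sets must exceed those the plant needs by a factor of order at least $\sqrt{\log T}$.

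## 1 Introduction

Set-based estimation describes an unmeasured state by sets that contain it over a time horizon. When the dynamics are unknown, both the sets and the evidence for their reliability must come from data. Such data are often recorded under feedback, so the measurement noise that hides the state also moves it.

Pantazis and Chong (2026) learn state sets from noisy outputs and certify them with the scenario theory of Garatti and Campi (2025). Their guarantee holds equally in open and closed loop. Huang et al. (2026) obtain a conformal guarantee in a related setting. Both works enlarge an output set by a noise set and add two failure probabilities. Conformal methods also cover clean labels (Einbinder et al., 2024) and latent variables with a specified forward model (Zheng et al., 2026). These results give sufficient conditions and leave open the best certificate that closed-loop data support.

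Feedback is known to obstruct the identification of model parameters (Gustavsson et al., 1977), while Markov and completeness assumptions can identify latent dynamics (Hu and Shum, 2012). Certification asks for much less than a model: it concerns one probability, under the very controller that produced the data. In open loop, deconvolution determines this probability. We ask what remains of that under feedback. Our contributions are as follows:

1. We characterize all violation probabilities compatible with a given input-output law (Theorem 1). We bound the largest one by a product formula, with a constant that is optimal for every horizon (Theorem 2).
2. We give a necessary and sufficient rank condition for the data to determine the violation probability (Theorem 3).
3. We prove a lower bound for every certification method and construct a finite-sample valid certificate that attains it asymptotically (Theorem 4). An example quantifies the resulting cost in set diameter.

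We borrow several ideas. Sharp bounds through linear programming follow Balke and Pearl (1997). The factor two is a form of the maximal inequality for tangent sequences (Hitczenko, 1988). Lemma 1 uses the principle of shared-key steganography (Hopper et al., 2002). The rank condition formalizes the experimental practice of checking a stabilized system with an out-of-loop sensor.

*Notation:* $\mathcal T=\{0,\dots,T\}$ with $T\ge1$, $x_{0:k}=(x(0),\dots,x(k))$ and $x=x_{0:T}$. Histories ending at time $-1$ are empty. The standard normal distribution function is $\Phi$. All maps and sets are Borel.

## 2 Problem Formulation

Consider the system
$$x(k+1)=f(x(k),u(k),w(k)),\qquad y(k)=Cx(k)+v(k),\tag{1}$$
with $x(k)\in\mathbb R^{n_x}$, $y(k)\in\mathbb R^{n_y}$ and $u(k)\in\mathbb R^{n_u}$. A *plant* consists of a map $f$ and a joint law of $(x(0),w_{0:T-1})$. As in Pantazis and Chong (2026), both are unknown and unrestricted. Time-varying dynamics are included, since $k$ may be a component of $w(k)$.

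**Assumption 1.** The matrix $C$ is known and has rank $n_x$. The $v(k)$ are i.i.d. and independent of $(x(0),w_{0:T-1})$. Their law $\mathbb P_v$ is known, and its characteristic function is nonzero on a dense set. □

The last condition holds for all Gaussian and all bounded noises.

**Assumption 2.** The controller $u(k)=\pi_k(y(k),u_{0:k-1})$ is known, and one of the following holds.

- (a) Each map $\pi_k(\cdot,u_{0:k-1})$ is injective.
- (b) The noise is $\mathcal N(0,R)$ with $R\succ0$, and $u(k)=\sigma\big(K_ky(k)+\ell_k(u_{0:k-1})\big)$. Here $K_k$ has full row rank, and $\sigma$ acts componentwise through nondecreasing functions $\sigma_i$. □

Case (b) includes saturations, dead zones and quantizers. For uniform notation we also compute an input $u(T)$, which is never applied. Since $u$ is a function of $y$, the data $D_N$ amount to $N$ independent draws from the output law $\mathbb P_0$ of the true plant.

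A *tube* $S$ is a sequence of state sets $S_k(u_{0:k-1})$. Define
$$I_k:=\mathbf 1\{x(k)\in S_k(u_{0:k-1})\},\qquad B_k:=\prod_{j\le k}I_j,\qquad B_{-1}:=1 .$$
The violation probability under a plant $\Sigma$ is $\mathbb V(\Sigma,S):=\mathbb P_\Sigma\{B_T=0\}$. A *twin* is any plant with output law $\mathbb P_0$. We write $\underline{\mathbb V}(S)$ and $\overline{\mathbb V}(S)$ for the infimum and supremum of $\mathbb V(\Sigma,S)$ over twins.

A *method* maps $D_N$, possibly with independent randomization, to a tube $\widehat S$ and a level $\widehat\epsilon$. Given $\beta\in(0,1)$, it is *valid* if, for every plant $\Sigma$, data from $\Sigma$ give $\mathbb V(\Sigma,\widehat S)\le\widehat\epsilon$ with probability at least $1-\beta$.

## 3 Characterizing the Plants That the Data Cannot Distinguish

In case (b), we replace $(y,C,K_k)$ by $(R^{-1/2}y,R^{-1/2}C,K_kR^{1/2})$, so that $R=I$ in all constructions and proofs. The outputs that could have produced $u(k)$ form the *fibre*
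$$\{\eta:(K_k\eta)_i\in G_{k,i}\text{ for all }i\},\qquad G_{k,i}:=\sigma_i^{-1}(\{u_i(k)\})-\ell_{k,i}(u_{0:k-1}).$$
Each $G_{k,i}$ is an interval. Let $J_k$ be the set of $i$ for which it is a single point, and let $\Pi_k$ be the orthogonal projector onto $\{\eta:(K_k\eta)_i=0,\ i\in J_k\}$. Since $K_k$ has full row rank, the fibre has nonempty interior in a translate of the range of $\Pi_k$. In case (a), the fibre is a point and we set $\Pi_k=0$.

Define
$$t(k):=\Pi_kCx(k),\qquad z(k):=(u(k),t(k)),$$
and let $\mathcal F_k$ be the sigma-field generated by $z_{0:k}$. Thus $t(k)$ is the part of the state seen in output directions that the input does not resolve. Let $\Gamma_k(\cdot\mid z_{0:k})$ be the law on the fibre with density proportional to $\exp(-\|\Pi_k\eta-t(k)\|^2/2)$. It is a point mass when $\Pi_k=0$.

The law of $(x,y)$ under any plant has two properties:

- **(P1)** $y(k)-Cx(k)$ has law $\mathbb P_v$ and is independent of $(x_{0:k},y_{0:k-1})$.
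- **(P2)** Given $(x,u)$, the output $y$ has law $\bigotimes_k\Gamma_k(\cdot\mid z_{0:k})$.

Property (P1) is immediate, as is (P2) in case (a). For (P2) in case (b), fix $(x(0),w_{0:T-1})$, so that $x(k)$ is a function of $u_{0:k-1}$. Given the past, the output space splits into countably many cells, according to $J_k$ and the intervals $G_{k,i}$ with $i\notin J_k$. The input $u(k)$ reveals exactly the cell and $(I-\Pi_k)y(k)$. Orthogonal components of the noise are independent, so $y(k)$ has law $\Gamma_k$ given the past and $u(k)$. Later variables depend on $y(k)$ only through $u(k)$, which gives (P2).

**Proposition 1.** Two laws satisfying (P1) and (P2) have the same output marginal if and only if they give the same law to $(z_{0:k},x(k))$ for every $k\in\mathcal T$. □

*Proof.* By (P2), the law of $z$ determines that of $y$.

Conversely, by (P1), the characteristic function of $(y_{0:k-1},y(k))$ is that of $(y_{0:k-1},Cx(k))$ times that of $\mathbb P_v$. By Assumption 1 and continuity, the output law determines the law of $(y_{0:k-1},x(k))$, and hence that of $(y_{0:k},x(k))$. This settles case (a).

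In case (b), condition on $(u_{0:k},x(k))$ and let $\nu$ be the conditional law of $t_{0:k}$. By (P2), the vector $s=(\Pi_jy(j))_{j\le k}$ has conditional density
$$e^{-\|s\|^2/2}\int e^{s^\top t}\,c(t)\,\nu(dt)$$
on a convex set with nonempty interior in $\prod_{j\le k}\operatorname{range}\Pi_j$. The function $c>0$ is determined by $u_{0:k}$. This density is already known almost everywhere. The integral is convex in $s$, so it is finite and continuous on the interior. A positive measure is determined by its Laplace transform on an open set where the transform is finite. Hence $c\,\nu$, and therefore $\nu$, is determined. ∎

Let $\mu_k(\cdot\mid z_{0:k-1})$ be the conditional law of $x(k)$ under the true plant. Since $z(k)$ is a fixed function of $(z_{0:k-1},x(k),v(k))$, Proposition 1 and induction give the following criterion:
$$\text{a plant is a twin}\iff x(k)\mid z_{0:k-1}\sim\mu_k\ \text{ for every }k.\tag{2}$$

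**Assumption 3.** The laws $\mu_k(\cdot\mid z_{0:k-1})$ have Lebesgue densities. □

This assumption concerns only the true plant. It holds, for example, if $x(0)$ and independent additive disturbances have densities. To use (2), we need to realize history-dependent rules in the form (1) without enlarging the state.

**Lemma 1.** Let $h_k=(x_{0:k-1},u_{0:k-1})$, and let $q_k(\cdot\mid h_k)$, $k\in\mathcal T$, be kernels with Lebesgue densities. Some plant has $x(k)\mid h_k\sim q_k$ for every $k$. □

*Proof.* We hide the history in the digits of the state. Represent a state by the bits $b_1,b_2,\dots$ obtained by interleaving the binary digits of $\Phi(x_1),\dots,\Phi(x_{n_x})$. Under $q_k(\cdot\mid h)$, their law is absolutely continuous with respect to fair coin tossing. The likelihood ratio of the first $j$ bits therefore has a finite positive limit almost surely. Taking ratios of consecutive terms gives
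$$a_j:=q_k(b_j=1\mid b_1,\dots,b_{j-1},h)\to\tfrac12\quad\text{almost surely}.$$

Fix a Borel injection $h\mapsto m(h)\in\{0,1\}^{\mathbb N}$ and a map $\iota:\mathbb N\to\mathbb N$ taking every value infinitely often. From a sequence $W=(U_j)$ of independent uniform variables, generate
$$b_j=\begin{cases}\mathbf 1\{U_j\le a_j\},&m_{\iota(j)}(h)=1,\\ \mathbf 1\{1-U_j\le a_j\},&m_{\iota(j)}(h)=0.\end{cases}$$
This defines a state $\mathrm{enc}_k(h,W)$ with law $q_k(\cdot\mid h)$. For all large $j$ with $U_j\le1/4$, we have $b_j=m_{\iota(j)}(h)$. Almost surely, every bit of $m(h)$ is assigned infinitely many such indices. Taking limits along them defines a Borel decoder with $\mathrm{dec}_k(\mathrm{enc}_k(h,W),W)=h$ almost surely, for each $h$.

Take independent copies $W_0,\dots,W_T$, each stored as one real number. Set $x(0)=\mathrm{enc}_0(\emptyset,W_0)$, $w(k)=(k,W_k,W_{k+1})$ and
$$f(x,u,w(k))=\mathrm{enc}_{k+1}\big((\mathrm{dec}_k(x,W_k),x,u),\,W_{k+1}\big).$$
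Since $W_k$ is independent of $h_k$, induction shows that decoding succeeds almost surely and that the conditional laws are as required. ∎

## 4 The Range of the Violation Probability

### 4.1 Exact and explicit bounds

Below, $\mathbb E$ refers to the true plant. By Proposition 1, the expectations in Theorems 1 and 2 depend on it only through $\mathbb P_0$.

**Theorem 1.** Let Assumptions 1–3 hold. Let $\Lambda$ be the set of sequences of functions $\lambda_k=\lambda_k(z_{0:k-1},x(k))\in[0,1]$ satisfying
$$\lambda_0=1,\qquad\mathbb E[\lambda_{k+1}\mid\mathcal F_k]=\mathbb E[\lambda_kI_k\mid\mathcal F_k],\quad k<T.\tag{3}$$
Then
$$\{\mathbb V(\Sigma,S):\Sigma\text{ a twin}\}=\{1-\mathbb E[\lambda_TI_T]:\lambda\in\Lambda\}=[\underline{\mathbb V}(S),\overline{\mathbb V}(S)].$$

*Proof.* Given a twin $\Sigma$, set $\lambda_k:=\mathbb E_\Sigma[B_{k-1}\mid z_{0:k-1},x(k)]$. By (P1), conditioning also on $z(k)$ leaves this expectation unchanged. Proposition 1 then gives
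$$\mathbb E_\Sigma[B_k\mid\mathcal F_k]=\mathbb E[\lambda_kI_k\mid\mathcal F_k].\tag{4}$$
For $k<T$, the left side equals $\mathbb E[\lambda_{k+1}\mid\mathcal F_k]$, so $\lambda\in\Lambda$. For $k=T$, we obtain $\mathbb V(\Sigma,S)=1-\mathbb E[\lambda_TI_T]$.

Conversely, let $\lambda\in\Lambda$ and $r_k(z_{0:k}):=\int\lambda_{k+1}\,d\mu_{k+1}$. By Lemma 1, some plant $\Sigma$ draws $x(0)$ from $\mu_0$ and draws $x(k+1)$ from
$$\frac{\lambda_{k+1}\,\mu_{k+1}}{r_k}\quad\text{if }B_k=1,\qquad\frac{(1-\lambda_{k+1})\,\mu_{k+1}}{1-r_k}\quad\text{if }B_k=0.$$
When a denominator vanishes, it uses $\mu_{k+1}$.

We claim that, under $\Sigma$, the pair $(z_{0:k},x(k))$ has its true law and $\mathbb E_\Sigma[B_{k-1}\mid z_{0:k-1},x(k)]=\lambda_k$. This holds for $k=0$. If it holds at $k$, then so does (4), and (3) gives $\mathbb P_\Sigma\{B_k=1\mid\mathcal F_k\}=r_k$. The two kernels therefore mix to $\mu_{k+1}$, and Bayes' rule gives the claim at $k+1$. Thus $\Sigma$ is a twin with violation probability $1-\mathbb E[\lambda_TI_T]$.

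Finally, $\Lambda$ is convex and weakly compact in $L^2$. Its image under the continuous affine objective is a compact interval. ∎

Problem (3) is an infinite-dimensional linear program, but its largest value has a simple approximation. Let $p_k:=\mathbb E[1-I_k\mid\mathcal F_k]$, and define
$$\mathbb V^\circ(S):=1-\mathbb E\prod_{k\in\mathcal T}(1-p_k),\qquad\mathbb V^{\rm stop}(S):=\min_\tau\mathbb E\Big[\mathbf 1\{\tau\le T\}+\sum_{k<\tau}p_k\Big].$$
The minimum runs over $(\mathcal F_k)$-stopping times with values in $\{0,\dots,T+1\}$. This is a detection problem in which an alarm costs one, as does each violation before the alarm.

Let $\Sigma^\circ$ be a plant that redraws each $x(k)$ from $\mu_k(\cdot\mid z_{0:k-1})$, whatever the rest of the history. It exists by Lemma 1 and is a twin by (2). It does not depend on the tube.

**Theorem 2.** Under Assumptions 1–3, every tube satisfies
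$$\mathbb V(\Sigma^\circ,S)=\mathbb V^\circ(S)\le\overline{\mathbb V}(S)\le\mathbb V^{\rm stop}(S)\le c_T\,\mathbb V^\circ(S),\qquad c_T:=\frac{2(T+1)}{T+2}.$$
For every $T$, the constant in $\overline{\mathbb V}\le c_T\mathbb V^\circ$ is optimal.

*Proof.* Under $\Sigma^\circ$, the joint law of $(x,z)$ is the product of the kernels of $(x(k),z(k))$ given $z_{0:k-1}$. Given $z$, the states are therefore independent, with violation probabilities $p_k$. This proves the equality and the first inequality.

For any twin and any stopping time,
$$1-B_T\le\mathbf 1\{\tau\le T\}+\sum_k(1-I_k)\mathbf 1\{k<\tau\}.$$
Since $\{k<\tau\}\in\mathcal F_k$, taking expectations proves the second inequality.

By backward induction, $\mathbb V^{\rm stop}=\mathbb EY_0$ and $\mathbb V^\circ=\mathbb EM_0$, where $Y_T=M_T=p_T$ and
$$Y_k=\min\{1,\ p_k+\mathbb E[Y_{k+1}\mid\mathcal F_k]\},\qquad M_k=p_k+(1-p_k)\mathbb E[M_{k+1}\mid\mathcal F_k].$$
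For $p,m\in[0,1]$ and $c\in[1,2]$, we have
$$(1-c/4)\min\{1,p+cm\}\le p+(1-p)m.\tag{5}$$
Indeed, after decreasing $m$ we may assume $s:=p+cm\le1$, and the case $s=0$ is trivial. Then $1-p\ge1-p/s=cm/s$, so the right side of (5) exceeds the left by
$$(1-p)m-cm+cs/4\ \ge\ (c/s)(m-s/2)^2\ \ge\ 0.$$
Since $c_0=1$ and $c_{j+1}=(1-c_j/4)^{-1}$, inequality (5) gives $Y_k\le c_{T-k}M_k$ by induction.

For optimality, take a scalar system with $C=1$, $u=y$, noise uniform on $[-1,1]$ and $S_k=[0,4]$. Let $\kappa$ be uniform on $\mathcal T$ and let $\delta\in(0,1)$. Given $\kappa$, draw the states independently and uniformly from $[0,\delta]$ before $\kappa$, from $[-\delta,0)$ at $\kappa$, and from $[3,4]$ afterwards. Then $\overline{\mathbb V}=1$.

With probability tending to one as $\delta\to0$, we have $|y(k)|\le1-\delta$ for all $k\le\kappa$. On this event, $p_k=1/(T+1-k)$ for $k\le\kappa$, and $p_k=0$ afterwards. Hence $\mathbb V^\circ\to1-\mathbb E[T-\kappa]/(T+1)=1/c_T$. ∎

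### 4.2 When the interval is a point

In case (b), call input channel $i$ *analog* if $\{s:\sigma_i^{-1}(\{\sigma_i(s)\})=\{s\}\}$ has positive Lebesgue measure. Linear and saturated channels are analog, while quantized channels are not. Let $K_k^{\rm a}$ consist of the $n_{\rm a}$ analog rows of $K_k$.

**Theorem 3.** Under Assumptions 1 and 2(b), the following are equivalent.

1. For every $k<T$,
$$\operatorname{rank}\begin{bmatrix}C&R\,(K_k^{\rm a})^\top\end{bmatrix}=n_x+n_{\rm a}.\tag{6}$$
2. Plants with the same output law have the same law of $(x,u)$.
3. Plants with the same output law have the same violation probability for every tube.

*Proof.* Whitening preserves (6), which then says that the ranges of $C$ and $(K_k^{\rm a})^\top$ meet only at zero. Given the past, $K_ky(k)$ has an everywhere positive density. Hence $J_k$ almost surely contains only analog channels, and with positive probability it contains all of them.

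Under (6), $\Pi_kC$ is therefore injective almost surely for $k<T$. Then $z$ determines $x_{0:T-1}$, and Proposition 1 at $k=T$ gives statement 2. Statement 2 implies statement 3.

Suppose now that (6) fails at some $k<T$. Let the true plant have i.i.d. standard Gaussian states. Take $S_k=[-1,1]^{n_x}$, $S_{k+1}=\{x:x_1\ge0\}$, and $S_j=\mathbb R^{n_x}$ otherwise.

Given $(z_{0:k-1},u(k))$, the state $x(k)$ has an everywhere positive density. When $J_k$ contains all analog channels, conditioning also on $t(k)$ leaves a positive density on a translate of $\ker\Pi_kC\ne\{0\}$. This translate is never contained in the cube, and it meets the cube's interior with positive probability. Thus $\mathbb E[p_k(1-p_k)]>0$.

Using Lemma 1, define a second plant by multiplying the Gaussian density of $x(k+1)$ by
$$1+\operatorname{sgn}(x_1)\,(I_k-1+p_k).$$
Since $\mathbb E[I_k-1+p_k\mid\mathcal F_k]=0$, it is a twin by (2). It stays in the tube with probability $\frac12\mathbb E[I_k(1+p_k)]$, whereas the first plant does so with probability $\frac12\mathbb EI_k$. The difference is $\frac12\mathbb E[p_k(1-p_k)]>0$, so statement 3 fails. ∎

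If (6) fails at $k=0$, both plants in this proof can be realized with independent disturbances and without Lemma 1. The condition has four consequences for design.

- **Spare outputs.** It requires $n_y\ge n_x+n_{\rm a}$. A square invertible $C$ is insufficient as soon as one input is analog.
- **Sensor fusion.** Analog feedback from the weighted least-squares state estimate has $K_k=F_kC^\top R^{-1}$ for some $F_k$. It violates (6), however many sensors are used.
- **Quantization.** Quantizing all inputs gives $n_{\rm a}=0$, so (6) holds.
- **Dither.** Recorded nondegenerate Gaussian dither added before $\sigma$ also gives (6). To see this, treat it as $n_u$ further outputs with zero rows in $C$.

## 5 Optimal Probabilistic Certificates

Consider the parametric tubes
$$S_k(u_{0:k-1};\theta)=\{x:Hx\le g_k(\phi_k(u_{0:k-1}),\theta)\}.$$
Here $H$ has no zero row, $\theta$ and the features $\phi_k$ are finite-dimensional, and the $g_k$ are continuous. This family contains the state sets of Pantazis and Chong (2026) with box-shaped noise sets.

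**Theorem 4.** Let Assumptions 1 and 2 hold.

(i) Suppose that the true plant satisfies Assumption 3. For every $N$, every valid method satisfies
$$\mathbb P_0^N\big\{\widehat\epsilon\ge\mathbb V^\circ(\widehat S)\ge\tfrac12\overline{\mathbb V}(\widehat S)\big\}\ge1-\beta.$$
If its tube is a fixed $S$, then $\mathbb P_0^N\{\widehat\epsilon\ge\overline{\mathbb V}(S)\}\ge1-\beta$. If $\widehat S=S(\theta_N)$ and $\theta_N$ converges in probability to a constant $\theta_\infty$, then
$$\liminf_N\mathbb P_0^N\{\widehat\epsilon\ge\overline{\mathbb V}(\widehat S)-\eta\}\ge1-\beta\quad\text{for every }\eta>0.$$

(ii) There are certificates $\widehat\epsilon_N(\theta)$ such that, for every plant $\Sigma$ and every $N$, with probability at least $1-\beta$,
$$\mathbb V(\Sigma,S(\theta))\le\widehat\epsilon_N(\theta)\quad\text{for all }\theta.$$
Under Assumption 3, almost surely $\widehat\epsilon_N(\theta)\to\overline{\mathbb V}(S(\theta))$ uniformly on compact parameter sets.

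*Proof.* Under Assumption 3, every twin $\Sigma$ satisfies
$$|\mathbb V(\Sigma,S(\theta))-\mathbb V(\Sigma,S(\theta'))|\le\sum_k\mathbb P\{I_k(\theta)\ne I_k(\theta')\}=:\omega(\theta,\theta').$$
By Proposition 1, $\omega$ is the same for all twins. It tends to zero as $\theta'\to\theta$, because $x(k)$ almost surely avoids the bounding hyperplanes of $S_k(\cdot\,;\theta)$. In particular, $\overline{\mathbb V}(S(\theta))$ is continuous in $\theta$.

(i) All twins generate data with the same law. For the first claim, apply validity to $\Sigma^\circ$ and use Theorem 2. For the second, apply it to a twin attaining $\overline{\mathbb V}(S)$, which exists by Theorem 1. For the third, apply it to a twin attaining $\overline{\mathbb V}(S(\theta_\infty))$. Its violation probability at $\theta_N$ is at least $\overline{\mathbb V}(S(\theta_N))-2\omega(\theta_\infty,\theta_N)$.

(ii) *Construction.* Let $\Psi(y)$ collect $y$ and the features $\phi_k$. In case (b), let it also contain the sets $J_k$ and the endpoints of the $G_{k,i}$ in $[-\infty,\infty]$. It takes values in a Polish space. Choose continuous functions $\chi_1,\chi_2,\dots$ from that space to $[0,1]$ that determine weak convergence. For output laws $P$ and $P'$, set
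$$d(P,P'):=\sum_i2^{-i}\big|\mathbb E_P\chi_i(\Psi)-\mathbb E_{P'}\chi_i(\Psi)\big|,\qquad\rho_N:=\frac{1+\sqrt{2\log(N^2/\beta)}}{2\sqrt N}.$$
Let $\widehat P_N$ be the empirical output law and $P_\Sigma$ the output law of $\Sigma$. With $\sup\emptyset=0$, define
$$\widehat\epsilon_N(\theta):=\sup\{\mathbb V(\Sigma,S(\theta)):d(P_\Sigma,\widehat P_N)<\rho_N\}.$$
This is lower semicontinuous in $\theta$ and the sampled values of $\Psi$, and hence measurable.

*Validity.* The variable $d(\mathbb P_0,\widehat P_N)$ has mean at most $1/(2\sqrt N)$, and changing one trajectory changes it by at most $1/N$. By McDiarmid's inequality, it exceeds its mean by $s$ or more with probability at most $e^{-2Ns^2}$. Thus, with probability at least $1-\beta/N^2$, the supremum includes every twin. This proves validity. By the Borel–Cantelli lemma, almost surely $d(\mathbb P_0,\widehat P_N)<\rho_N$, and hence $\widehat\epsilon_N\ge\overline{\mathbb V}$, for all large $N$.

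*Convergence.* If uniform convergence failed on this event, there would be plants $\Sigma_n$ and parameters $\theta_n\to\theta$ with
$$d(P_{\Sigma_n},\mathbb P_0)\to0,\qquad\lim_n\mathbb V(\Sigma_n,S(\theta_n))>\overline{\mathbb V}(S(\theta)).\tag{7}$$
Since $Cx(k)=y(k)-v(k)$ and $C$ is injective, the laws of $(x,\Psi(y))$ are tight. Pass to a weak limit $Q$ along a subsequence. Its second marginal is the law of $\Psi(y)$ under $\mathbb P_0$. Hence $Q$ is again the law of a pair $(x,\Psi(y))$, now with $y\sim\mathbb P_0$.

Property (P1) passes to weak limits, and (P2) is automatic in case (a). In case (b), redrawing $y$ from $\bigotimes_k\Gamma_k$ preserves $u$. Therefore (P2) is equivalent to
$$\mathbb E\,\psi(x,y)=\mathbb E\int\psi(x,y')\bigotimes_k\Gamma_k(dy'(k)\mid z_{0:k})$$
for all bounded continuous $\psi$. The inner integral is continuous in $(x,\Psi)$ on the range of $\Psi$: for fixed sets $J_k$, it is a ratio of Gaussian integrals that are continuous in $x$ and the endpoints, with positive denominator. So (P2) also passes to $Q$.

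The first part of the proof of Theorem 1 uses only (P1) and Proposition 1. It therefore gives $Q\{B_T(\theta)=0\}\le\overline{\mathbb V}(S(\theta))$. By Proposition 1, the states avoid the bounding hyperplanes under $Q$ as well. Hence $\mathbb V(\Sigma_n,S(\theta_n))\to Q\{B_T(\theta)=0\}$ along the subsequence, contradicting (7). ∎

Because the certificate holds for all $\theta$ at once, the tube may be learned from the same data. Its limit never exceeds the sum of the output and noise violation probabilities used by Pantazis and Chong (2026), since that sum bounds every twin.

Under (6), the limit $Q$ above gives $(x,u)$ its true law. The certificate then converges to the true violation probability. In that case Assumption 3 can be replaced by the requirement that, for each $\theta$, the states almost surely avoid the bounding hyperplanes.

## 6 An Analytical Example

Consider an integrator regulated by a harmonic adjustment rule of the type introduced by Grubbs (1954):
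$$x(k+1)=x(k)+u(k),\qquad y(k)=x(k)+v(k),\qquad u(k)=-\frac{y(k)}{k+2}.$$
The variables $x(0),v(0),v(1),\dots$ are independent and standard normal. Let $n=T+1$, and measure a tube by its total diameter $L(S):=\sum_k\sup_u\operatorname{diam}S_k(u)$.

**Proposition 2.** Fix $\epsilon\in(0,1)$. Some tube has true violation probability at most $\epsilon$ and $L(S)\le8\sqrt{2n/\epsilon}$. In contrast, as $n\to\infty$, the infimum of $L(S)$ subject to $\overline{\mathbb V}(S)\le\epsilon$ is
$$(4+o(1))\sqrt{2n\log n}.$$
The same holds with $\mathbb V^\circ$ in place of $\overline{\mathbb V}$. □

*Proof.* The sequence $Z_j:=j\,x(j-1)=x(0)-\sum_{i<j-1}v(i)$ is a standard Gaussian random walk. For positive nondecreasing $b_j$, the Hájek–Rényi inequality gives
$$\mathbb P\{\exists j\le n:|Z_j|>b_j\}\le\sum_{j\le n}b_j^{-2}.$$
With $b_j=\sqrt{2/\epsilon}\,(nj)^{1/4}$, the right side is at most $\epsilon$. The tube $|x(j-1)|\le b_j/j$ has $L\le8\sqrt{2n/\epsilon}$.

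For $i<k$, we have $\operatorname{Cov}(Z_{k+1},y(i))=1-1=0$. Thus $\mu_k=\mathcal N(0,1/(k+1))$, and $\Sigma^\circ$ can be taken to be the linear plant $x(k+1)=w(k)$ with independent Gaussian disturbances. All twins have these marginals. A union bound therefore shows that the radii $\sqrt{2\log(2n/\epsilon)/(k+1)}$ give $\overline{\mathbb V}\le\epsilon$. This proves the upper bound.

For the lower bound, suppose $\mathbb V^\circ(S)\le\epsilon$ and write $\sup_u\operatorname{diam}S_{j-1}(u)=2a_j/\sqrt j$. Under $\Sigma^\circ$, each state is independent of the past. A centered interval maximizes Gaussian measure among sets of a given diameter, so
$$1-\epsilon\le\prod_j\big(1-2\Phi(-a_j)\big),\qquad\text{and hence}\qquad\sum_j2\Phi(-a_j)\le\log\frac1{1-\epsilon}.$$
Fix $\alpha\in(0,1)$ and let $a=\sqrt{2\alpha\log n}$. Since $\Phi(-a)=n^{-\alpha-o(1)}$, only $m=o(n)$ indices can have $a_j\le a$. Thus
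$$L(S)\ge2a\sum_{m<j\le n}j^{-1/2}=(4-o(1))\,a\sqrt n.$$
Letting $\alpha\uparrow1$ and using $\mathbb V^\circ\le\overline{\mathbb V}$ completes the proof. ∎

By Theorem 4, at any sample size and with probability at least $1-\beta$, a valid method returns either $\widehat\epsilon>\epsilon$ or a tube with $L\ge(4-o(1))\sqrt{2n\log n}$. This remains true if the method need only be valid for linear plants with independent Gaussian disturbances.

Now add a sensor $y'(k)=\gamma x(k)+v'(k)$, with independent standard normal noise, that the controller does not use. Condition (6) holds for every $\gamma\ne0$, so the smaller tube becomes certifiable in the limit.

A weak sensor nevertheless needs many trajectories. Couple the true plant and the linear plant $\Sigma^\circ$ above so that they share $y$. By convexity, the relative entropy between their laws of $(y,y')$ is at most
$$\tfrac12\gamma^2\,\mathbb E\|x-x^\circ\|^2\le2\gamma^2(1+\log n).$$
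By Pinsker's inequality, the lower bound still holds with probability at least $1-\beta-|\gamma|\sqrt{N(1+\log n)}$.

## 7 Concluding Remarks

Closed-loop output data determine the law of each state, but they can conceal how violations at different times overlap. We characterized the resulting range of violation probabilities and identified its upper end as the limit of certification. Under Gaussian noise, we also found exactly which sensor and controller configurations remove the ambiguity.

Three questions remain open. The certificate of Theorem 4 comes with neither an efficient algorithm nor a convergence rate. The exact endpoints use irregular dynamics and dependent disturbances, so structural knowledge may narrow the interval. Finally, we do not cover noninvertible controllers under non-Gaussian noise, such as the saturated loop with uniform noise simulated by Pantazis and Chong (2026).
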